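\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ORD}{\mathrm{ORD}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent\emph{Proof:}}{\hfill$\Box$\medskip}

\title{Cost-oblivious Trees for Irregular Gather and Scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a communication tree for irregular gather and scatter
can be chosen from the block sizes alone and still be fast, whatever
the cost of a message. We consider $p$ fully connected, one-ported
processors, where a message of $x$ units takes time $c(x)$ for an
unknown, nondecreasing, subadditive function $c$. We construct a
single tree that, for every such $c$, is within a factor of $10$ of
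the fastest algorithm that knows $c$, and within a factor of $6$ if
$c$ is concave. That algorithm may split blocks but not encode
them. For linear costs $\alpha+\beta x$ and $M$ units of data in
total, our tree takes time at most
$(\ceiling{\log_2p}+2)\alpha+\beta M$. It can be constructed
distributedly in $O(\log p)$ rounds. Next we consider ordered trees,
in which every message carries the blocks of consecutively numbered
processors. With the sequence of receive operations fixed as part of
the tree, not knowing $c$ costs a worst-case factor of
$\Theta(\log^*p)$ against the best ordered tree for $c$. Being ordered
costs a worst-case factor of $\Theta(\log\log p)$ against unrestricted
algorithms. One tree, computable in $O(p\log^4p)$ operations, attains
both bounds. In comparison, Tr\"aff's adaptive binomial trees can lose
a factor of $\Omega(\log p/\log\log p)$ for a cost function with two
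linear pieces.
\end{abstract}

\section{Introduction}

In an irregular gather operation each of $p$ processors has a data
block of its own size, and a root processor has to collect all
blocks. The scatter operation moves the blocks the other way. Both are
part of MPI, and both are normally carried out along a tree.
Tr\"aff~\cite{Traff17} showed how to adapt a binomial tree to the
block sizes such that, if a message of $x$ units costs
$\alpha+\beta x$, a total of $M$ units is gathered in time at most
$\ceiling{\log_2p}\alpha+\beta M$. A prescribed root adds at most
another $\beta M$. He also observed that these trees are built without
reference to $\alpha$ or $\beta$.

This observation invites a question. If the tree does not have to know
the two parameters, does it have to know that the cost is linear?
Communication libraries change protocol with the message size, and
some performance models therefore treat the cost as a measured
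function of the size~\cite{Kielmann00}. Little can be taken for
granted about this function. It may be assumed nondecreasing, because
a message can be padded, and subadditive, because a message can be
sent in two parts. A tree that is good for all such functions would
need no tuning to the machine. We call a tree \emph{cost-oblivious} if
it is chosen without knowledge of the cost function.

Earlier analyses of irregular gather trees, as far as we know, assume
linear costs. Sorting by block size was used for tree construction
in~\cite{Traff04}. For given cost parameters, Tr\"aff~\cite{Traff19}
computes optimal rank-ordered trees by dynamic programming, and proves
the problem NP-complete without the order constraint. He mentions
piecewise linear costs as a possible extension of the model. Unknown
cost functions have been studied for other objectives. Glassey and
Karp~\cite{GlasseyKarp76} showed that Huffman trees minimize the total
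merging cost for all nondecreasing, concave functions at once. Goel
and Estrin~\cite{GoelEstrin03} asked for one aggregation tree in a
graph with nearly minimum total cost for all such functions, and Goel
and Post~\cite{GoelPost10} obtained a constant factor. Bender et
al.~\cite{Bender14}, from whom we take the term cost-oblivious, treat
storage reallocation under subadditive costs. In all these problems
the objective is a sum of costs. For concave functions it is then
enough to handle each function $\min(x,\theta)$ separately. A
completion time is a maximum of sums, and this reduction is not
available. Huffman trees do not help either: for sizes $1,2,4,\ldots$
they perform all merges one after another.

We give three results. First, there is a cost-oblivious tree that is
within a factor of $10$ of optimal for every nondecreasing,
subadditive cost function (Theorem~\ref{thm:main}). It sorts the
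blocks, cuts the sorted list in $O(\log\log p)$ places, and uses a
binomial tree for each part. The analysis also gives a closed formula
for the optimal gather time of any instance, up to a constant factor.

Second, the trees of~\cite{Traff17} are \emph{ordered}: every message
consists of the blocks of a range of processors, which avoids
reordering data in buffers. We construct a cost-oblivious, ordered
tree that is within a factor of $O(\log^*p)$ of the best ordered tree
for each cost function, and within $O(\log\log p)$ of the unrestricted
optimum (Theorem~\ref{thm:ordered}). Here $\log^*p$ is the number of
times the logarithm must be applied to bring $p$ down to at most
$1$. For the trees of~\cite{Traff17} both factors can be
$\Omega(\log p/\log\log p)$.

Third, both bounds for ordered trees are tight, already for concave
costs (Theorem~\ref{thm:lower}). Thus ignorance of the cost function
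has a bounded price for general trees, and an unbounded one for
ordered trees. As in~\cite{Traff19}, the sequence in which a processor
receives from its children is part of the tree. All results are
analytical, and those for ordered trees are asymptotic with large
constants.

\section{Problem and algorithm}
\label{sec:algorithm}

The processors are numbered $0,\ldots,p-1$, and $r$ is the given
root. Processor $i$ has a block of $m_i\geq0$ units. The block of the
root never moves, so we put $m_r=0$. We write $m(S)=\sum_{i\in S}m_i$
for the \emph{size} of a set $S$, and let $M>0$ be the total size. A
\emph{segment} is a set of consecutively numbered processors.
Logarithms are to base $2$.

A \emph{cost function} is a nondecreasing function $c$ on $[0,\infty)$
with $c(0)=0$, $c(x)>0$ for $x>0$, and $c(x+y)\leq c(x)+c(y)$. The
last condition holds for all concave $c$, and in particular in the
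linear model, where $c(x)=\alpha+\beta x$ for $x>0$. We put $\kappa=1$
if $c$ is concave, and $\kappa=2$ otherwise.

A \emph{gather algorithm} is a finite schedule of messages that brings
all data units to $r$. Any two processors can communicate. A message
of $x$ units takes time $c(x)$, and contains only units that the
sender holds when the message starts. A processor sends at most one
and receives at most one message at a time. Blocks may be split and
units copied, but data are not compressed or otherwise encoded. We let
$\OPT$ denote the optimal completion time for the given sizes and cost
function. The root has to receive $M$ units, so subadditivity gives
\begin{equation}
\label{eq:trivial}
c(M)\leq\OPT .
\end{equation}
We discuss only gathering. Scatter schedules are obtained by dropping
unused copies of data and reversing time, and vice versa.

A \emph{gather tree} is a spanning tree rooted at $r$, together with a
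sequence of the children of each processor. A processor receives from
its children in this sequence, and then sends everything to its parent
in one message. Each message starts as soon as both processors are
ready. The tree is \emph{ordered} if every subtree is a segment. We
let $\ORD\geq\OPT$ denote the time of the best ordered tree for the
given sizes and cost function.

We describe our trees by \emph{merge trees}. These are binary trees of
sets of processors, with singletons at the leaves, and each inner node
the disjoint union of its two children. Each set has a leader that
collects its blocks. At an inner node, the leader of one child sends
to the leader of the other, which becomes the leader of the union. A
set containing $r$ never sends. This defines a gather tree, which is
ordered if all sets are segments. A merge starts when both children
are complete, so the completion time is the largest sum of message
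costs on a path from a leaf to the top.

The trees of~\cite{Traff17} always merge aligned segments of $2^j$
processors, and use the block sizes only to decide which side
sends. For nonlinear costs this is not enough.

\begin{lemma}
\label{lem:hypercube}
For $p=2^d$ there are block sizes, positive for all $i\neq r$, for
which under $c(x)=\min(x,p)$ every such tree takes time at least
$\ORD\cdot d/(\ceiling{\log(d+1)}+1)$.
\end{lemma}

\begin{proof}
Let $r=0$. For $i>0$, let $m_i=p$ if $i$ is a power of two, and
$m_i=1$ otherwise. The root receives each of the $d$ segments
$[2^j,2^{j+1}-1]$ at cost $p$. One can instead gather each of these
segments block by block at its first processor, in time less than $p$,
and then merge the segments and $\{0\}$ by a balanced merge tree of
height $\ceiling{\log(d+1)}$.
\end{proof}

To do better we need a lower bound that follows the cost function
through all message sizes. The next lemma is a weighted form of the
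usual doubling argument.

\begin{lemma}
\label{lem:halving}
Let $w_0,\ldots,w_{p-1}\geq0$ have sum $W$, and let $k\geq1$ be an
integer. If $w_i\leq m_i$ for $i\neq r$, and $w_i\leq W/2^k$ for all
$i$, then
\[
\sum_{j=1}^k c(W/2^j)\leq\kappa\,\OPT .
\]
\end{lemma}

\begin{proof}
Assume $W>0$ and fix a gather algorithm. Give each unit of block
$i\neq r$ the weight $w_i/m_i\leq1$, and give the root an additional
weight $w_r$ that never moves. We trace the algorithm backwards,
starting from the end, when the root holds weight $W_0=W$.

Suppose that processor $u$ holds weight at least $W_s>W/2^k$. It did
not do so initially. Consider the message after which it first does,
and let $x>0$ be the weight of this message. When the message starts,
$u$ holds at least $W_s-x$ and the sender holds at least $x$. One of
the two therefore holds at least $W_s-\min(x,W_s/2)$ at that time. Put
\[
x_s=\min(x,\;W_s/2,\;W_s-W/2^k),\qquad W_{s+1}=W_s-x_s .
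\]
We stop if $W_{s+1}=W/2^k$, and otherwise continue from that processor
and time. The messages found are disjoint in time, and the one found
in step $s$ has at least $x_s$ units. Hence the algorithm takes time
at least $\sum_s c(x_s)$.

The intervals $[W_{s+1},W_s]$ tile $[W/2^k,W]$. Since
$W_{s+1}\geq W_s/2$, each of them overlaps in positive length with at
most two of the intervals $[W/2^j,W/2^{j-1}]$, $1\leq j\leq k$. The
latter have lengths $W/2^j$, so subadditivity gives
$\sum_j c(W/2^j)\leq2\sum_s c(x_s)$.

For concave $c$, note that any $l$ of the numbers $x_s,x_{s+1},\ldots$
sum to at most $W_s(1-2^{-l})$. Indeed, if $x_a$ is the first of them,
then by induction on $l$ their sum is at most
$x_a+(W_a-x_a)(1-2^{1-l})\leq W_a(1-2^{-l})$. The sequence $(x_s)$ is
thus majorized by $(W/2,\ldots,W/2^k,0,\ldots,0)$, which has the same
sum. Karamata's inequality gives
$\sum_j c(W/2^j)\leq\sum_s c(x_s)$.
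\end{proof}

Let $b_1\geq\cdots\geq b_{p-1}$ be the sizes of the non-root blocks,
and let $b_s=0$ for $s\geq p$. For $k\geq1$ define
\[
Z_k=2^k b_{2^k-1}+\sum_{s\geq2^k}b_s,\qquad
L_k=\sum_{j=1}^k c(Z_k/2^j),\qquad L=\max_k L_k .
\]
With $\theta=b_{2^k-1}$, the weights $w_r=\theta$ and
$w_i=\min(m_i,\theta)$, $i\neq r$, have sum $Z_k\geq2^k\theta$.
Lemma~\ref{lem:halving} therefore shows that
\begin{equation}
\label{eq:L}
L\leq\kappa\,\OPT .
\end{equation}

Each $L_k$ accounts for the cost of $k$ successive scales of message
size. The algorithm selects values of $k$ that at least double, and
for which these ranges of scales barely overlap. A similar thinning of
scales is used in~\cite{GoelPost10}. Let $k_0=0$ and $k_1=2$, and for
$t\geq1$ let
\[
k_{t+1}=\min\{k\geq2k_t : Z_k\leq Z_{k_t}/2^{k_t-1}\} .
\]
These numbers do not depend on $c$. The \emph{sorted tree} is built in
four steps.
\begin{description}
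\item[Cut:] Group $G_t$ consists of the processors whose blocks have
  positions $s$ with $2^{k_t}\leq s<2^{k_{t+1}}$ in the sorted
  list. Let $G_0,\ldots,G_\tau$ be the nonempty groups.
\item[Fold:] Number the members of each group $G$ from $0$ in sorted
  order. In steps $j=\ceiling{\log|G|},\ldots,2,1$, every member $a$
  with $2^{j-1}\leq a<2^j$ sends to member $a-2^{j-1}$.
\item[Join:] For $t=1,\ldots,\tau$, merge $G_t$ with
  $G_0\cup\cdots\cup G_{t-1}$. The side with less data sends, and
  $G_t$ sends in case of a tie.
\item[Attach:] Let $z$ be the resulting leader. Replace the leaf
  $\{z\}$ of the merge tree by a merge of $\{z\}$ and $\{r\}$. The
  root thus receives the block of $z$, and then all messages meant
  for $z$.
\end{description}

\begin{lemma}
\label{lem:sorted}
For every cost function, the sorted tree takes time at most
$4L+2c(M)$.
\end{lemma}

\begin{proof}
Consider the folding of a group $G$ with largest block $b$. Before
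step $j$, member $a<2^j$ holds the blocks of the members congruent to
$a$ modulo $2^j$. The sizes of these residue classes are nonincreasing
in $a$, and a sender has $a\geq2^{j-1}$. Furthermore, each block of a
class, except the first, is at most the average of the $2^j$
consecutive blocks that end with it. A message of step $j$ therefore
has size at most
\begin{equation}
\label{eq:fold}
\min\bigl(m(G)/2^{j-1},\;b+m(G)/2^j\bigr).
\end{equation}

We show that each group is folded in time $2L$. Group $G_0$ needs at
most two messages of size at most $b_1\leq Z_1/2$. For $G_t$ with
$t\geq1$, write $k=k_t$ and $k'=k_{t+1}$. There are at most $k'$
steps, and $2^kb+m(G_t)\leq Z_k$. By the second bound
in~(\ref{eq:fold}), the messages of a step $j\leq k$ have size at most
$Z_k/2^j$. These steps cost at most $L_k$ together. By the first
bound, the messages of a step $j>k$ have size at most $Z_k/2^{j-1}$.
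If $k'=2k$, these steps cost at most $k\,c(Z_k/2^k)\leq L_k$. If
$k'>2k$, the minimality of $k'$ gives $Z_{k'-1}>Z_k/2^{k-1}$. Then
$Z_k/2^{j-1}<Z_{k'-1}/2^{j-k}$ with $1\leq j-k\leq k'-1$, and these
steps cost at most $L_{k'-1}$.

The join of $G_1$ costs at most $c(M)$. For $t\geq2$ and
$k=k_{t-1}\geq2^{t-1}$ we have $m(G_t)\leq Z_{k_t}\leq Z_k/2^{k-1}$.
The first $k-1$ terms of $L_k$ are then each at least $c(m(G_t))$. The
joins for $t\geq2$ thus cost at most
$\sum_{t\geq2}L/(2^{t-1}-1)\leq2L$ together. Attaching the root adds
at most $c(M)$ to any path.
\end{proof}

In the linear model the bandwidth term is optimal. This is due to the
rule, taken from~\cite{Traff17,Traff19}, that the lighter side sends.

\begin{lemma}
\label{lem:linear}
The merge tree has height at most $\ceiling{\log p}+2$, and the
messages on any of its paths have total size at most $M$.
\end{lemma}

\begin{proof}
A path through $G_t$ with $t<\tau$ has at most
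$k_{t+1}\leq k_\tau-(\tau-t-1)$ folding steps and at most $\tau-t+1$
joins. Since $2^{k_\tau}<p$, this is at most
$k_\tau+2\leq\ceiling{\log p}+1$ merges. A path through $G_\tau$ has
at most $\ceiling{\log p}$ folding steps and one join. Attaching the
root adds one merge.

We claim that the messages on a path from a leaf up to a node $S$ have
total size at most $m(S)$. This is clear for leaves and for
$\{r,z\}$. At every other node the lighter side sends, so the message
is no larger than the child that is not on the path. The claim follows
by induction.
\end{proof}

\begin{lemma}
\label{lem:construction}
If each processor knows only $p$, $r$, its rank and its block size,
the sorted tree can be constructed in $O(\log p)$ rounds of pairwise
exchanges of $O(1)$ words, where a word holds a rank or a sum of block
sizes.
\end{lemma}

\begin{proof}
There are sorting networks of depth $O(\log p)$~\cite{AKS83}. Using
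one, with the root sorted to position $0$, processor $s$ obtains $b_s$
and the rank of its owner. After a parallel suffix sums computation,
processor $0$ knows $M$, and processor $2^k-1$ knows $Z_k$ and
$\sum_{s\geq2^k}b_s$. These $O(\log p)$ processors report to processor
$0$. It determines the cuts and the directions of the joins, and
broadcasts them in $O(\log p)$ bits.

The tree is now known in terms of sorted positions. Running through it
once, with exchanges of owner ranks in place of data, gives each
position the owners of its $O(\log p)$ neighbors. Each position
forwards this list to its own owner. The forwarding pattern is a
permutation, which splits into three matchings.
\end{proof}

Combining the last three lemmas with~(\ref{eq:trivial})
and~(\ref{eq:L}), we obtain the first result.

\begin{theorem}
\label{thm:main}
For any block sizes and any root, the sorted tree takes time at most
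$10\,\OPT$ for every cost function, at most $6\,\OPT$ for every
concave cost function, and at most
$(\ceiling{\log p}+2)\alpha+\beta M$ in the linear model. It can be
constructed beforehand, without knowledge of the cost function, in
$O(\log p)$ rounds with messages of $O(1)$ words. Moreover,
\[
\max\bigl(c(M),L/\kappa\bigr)\leq\OPT\leq2c(M)+4L .
\]
\end{theorem}

If all non-root blocks are nonempty, Lemma~\ref{lem:halving} with
$w_i=1$ gives $\floor{\log p}c(1)\leq2\,\OPT$. When a word counts as
$O(1)$ units, as in~\cite{Traff17}, the communication time is then
$O(\OPT)$ with the construction included.

No cost-oblivious tree achieves a factor below $5/4$, even for linear
costs. Take $p=8$, one block of size $B\to\infty$, and six blocks of
size $1$. For $\alpha=1$ and $\beta=0$ the optimum is $3$, and a tree
takes time at least $4$ unless the root has three children. For
$\alpha=1$ and $\beta=2/B$, a root with three children needs time at
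least $5$. Time $4+o(1)$ is possible by gathering the small blocks
elsewhere while the root receives the large one.

\section{Ordered trees}
\label{sec:ordered}

An ordered tree cannot bring blocks of similar size together, and we
need a lower bound that takes their positions into account. Let $X$ be
a nonempty set of processors. For $y\in X$ and integers
$0\leq k\leq\log|X|$, let $\rho^X_k(y)$ be the largest size of a
segment that contains $y$ and at most $|X|/2^k$ members of $X$. Define
\[
\Phi=\max_X\;\frac{1}{|X|}\sum_{y\in X}\;
\sum_{0\leq k\leq\log|X|}c\bigl(\rho^X_k(y)\bigr).
\]
This is modeled on the dual functional in the theory of majorizing
measures of Fernique and Talagrand, see~\cite{Talagrand14,Borst21}.
The weights $\nu$ in Lemma~\ref{lem:step} play the role of a
majorizing measure. That theory chooses the measure for a given
metric, whereas here one choice must serve all $c$. We use no results
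from it.

A \emph{coarsening} of an instance partitions the processors into
segments and treats each segment as one block. Coarsening does not
increase $\Phi$: if each member of a set $X$ of the coarse instance is
replaced by one of its processors, no $\rho^X_k$ decreases.

We first relate $\Phi$ to $\ORD$. In a gather tree, the \emph{chain}
of the root is empty. The chain of any other processor consists of its
own message, the messages that its parent receives later, and the
chain of the parent. The messages of a chain are disjoint in time, so
their total cost is at most the completion time. Let $h_\lambda(y)$ be
the number of messages in the chain of $y$ that cost more than
$\lambda$.

\begin{lemma}
\label{lem:pieces}
Let an ordered tree take time $T$ under $c$, and let $0<\lambda\leq
T$. The processors can be partitioned into segments, called pieces,
each with a nonnegative integer level, such that
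\begin{enumerate}
\item every piece $J$ is a single processor or has
  $c(m(J))\leq\lambda$,
\item the level of the piece containing $y$ is at most
  $h_\lambda(y)$, and
\item for every $H\geq0$, at most $5\cdot2^HT/\lambda$ pieces have
  level at most $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a processor large if it is the root or its message costs more
than $\lambda$, and small otherwise. The parent of a large processor
is large. If $v$ is the $l$th large child of $u$, counted from the
last, then $h_\lambda(v)=h_\lambda(u)+l$. A large processor with
$h_\lambda\leq H$ is thus identified by a sequence of positive
integers with sum at most $H$. There are at most $2^H$ such sequences.

Let $u$ be large with $q$ large children, and let the messages of its
small children cost $C$ in total. Then $q\lambda+C\leq T$. The
subtrees of the small children form at most $q+2$ runs of adjacent
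segments. Cut each run greedily, from left to right, into maximal
pieces of whole subtrees whose messages to $u$ cost at most $\lambda$
in total. By subadditivity these pieces have $c(m(J))\leq\lambda$. Any
two consecutive pieces of a run account for a cost of more than
$\lambda$. Counting $\{u\}$ as a further piece, we get at most
$1+(q+2)+2C/\lambda\leq3+2T/\lambda\leq5T/\lambda$ pieces. We give
them level $h_\lambda(u)$. The second property holds because the chain
of every processor in the subtree of $u$ contains the chain of $u$.
\end{proof}

\begin{lemma}
\label{lem:phiord}
For every cost function, $\Phi\leq11\,\ORD$.
\end{lemma}

\begin{proof}
Fix a set $X$, an ordered tree with time $T=\ORD$, and
$0<\lambda\leq T$. For $y\in X$, let $n_\lambda(y)$ be the number of
$k$ with $c(\rho^X_k(y))>\lambda$. Count the members of $X$ from $y$
to the left end of its piece, and from $y$ to the right end, both
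times including $y$. Let $e(y)$ be the smaller count.

If $c(\rho^X_k(y))>\lambda$, then $e(y)\leq|X|/2^k$. This is trivial
if the piece is $\{y\}$. Otherwise the segment that defines
$\rho^X_k(y)$ is not contained in the piece, and so extends beyond one
of its ends.

Now let $s\geq0$. A member $y$ with $h_\lambda(y)=H$ and
$n_\lambda(y)\geq2H+s+1$ has $e(y)\leq|X|2^{-2H-s}$, and lies in a
piece of level at most $H$. Each piece has at most $2|X|2^{-2H-s}$
such members. Summing over $H$ with Lemma~\ref{lem:pieces}, we get for
uniformly random $y\in X$
\[
\Pr\bigl[n_\lambda(y)-2h_\lambda(y)-1\geq s\bigr]
\leq20\,(T/\lambda)\,2^{-s}.
\]
Hence
\[
\mathbb{E}\,n_\lambda(y)
\leq2\,\mathbb{E}\,h_\lambda(y)+1+\log(20T/\lambda)+1/\ln2
\leq2\,\mathbb{E}\,h_\lambda(y)+\log(T/\lambda)+7 .
\]
Integrate over $0<\lambda\leq T$. Since $c(M)\leq T$, the integral of
$n_\lambda(y)$ is $\sum_kc(\rho^X_k(y))$. The integral of
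$h_\lambda(y)$ is the cost of the chain of $y$, which is at most
$T$. The integral of $\log(T/\lambda)$ is $T/\ln2<2T$.
\end{proof}

\begin{lemma}
\label{lem:phiopt}
A coarsening with $P\geq4$ blocks has $\Phi=O(\log\log P)\,\OPT$,
where $\OPT$ refers to the original instance.
\end{lemma}

\begin{proof}
Fix $X$. Each term with $k\leq3$ is at most $c(M)\leq\OPT$. For
$k\geq4$, let $\theta$ be the $\ceiling{|X|2^{-k/2}}$th largest of the
values $\rho^X_k(y)$. The average of $c(\rho^X_k(y))$ over $X$ is at
most $2^{-k/2}c(M)+c(\theta)$.

Suppose $\theta>0$. At least $|X|2^{-k/2}$ members of $X$ are covered
by segments that have size at least $\theta$ and contain at most
$|X|/2^k$ members each. A minimal such cover has at least $2^{k/2}$
segments, and taking every second one from left to right gives
disjoint segments. Select $2^g$ of these, where
$g=\floor{k/2}-1\geq k/5$. Scale down the original block sizes in each
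selected segment to weights with sum $\theta$, and give weight $0$ to
all other processors. Lemma~\ref{lem:halving} yields
$g\,c(\theta)\leq2\,\OPT$. The average is therefore at most
$(2^{-k/2}+10/k)\,\OPT$, and we sum over $k\leq\log P$.
\end{proof}

We turn to the construction. The \emph{load} of a merge tree is the
largest sum of $c(m(S))$ over the inner nodes $S$ of a path. It bounds
the completion time, whichever sides send. The difficulty is that
$\Phi$ controls an average over $X$, while we must control every
single processor, and for all $c$. We use a symmetry: of two members
of $X$, one has the larger $\rho^X_k$ for at least half of the values
of $k$, and this comparison does not involve $c$. All we need to know
about $c$ is how much each $k$ matters, and for this there are few
enough possibilities to provide for all of them.

\begin{lemma}
\label{lem:step}
Given $P\geq2$ block sizes, let $K=\floor{\log P}+1$. In
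$O(P\log^4P)$ operations, and without knowing $c$, one can partition
the blocks into at most $16K^3$ segments and construct for each a
merge tree of segments whose load is at most $48\,\Phi$ for every cost
function.
\end{lemma}

\begin{proof}
\emph{Profiles.} Let $\ell=\ceiling{\log K}$. A profile is a sequence
$1\leq n_0\leq\cdots\leq n_\ell\leq2^\ell$ of powers of two. There are
$\binom{2\ell+1}{\ell}\leq4^\ell\leq4K^2$ profiles. A profile defines
weights $\omega_k=\sum_{e:\,k<n_e}2^{-e}$ for $k\geq0$, with sum
$\Omega=\sum_en_e2^{-e}\geq1$.

For any numbers $a_0\geq\cdots\geq a_q\geq0$ with $q<K$ and $a_0>0$,
there is a profile with
\begin{equation}
\label{eq:profile}
\omega_k=0\ \ (k>q),\qquad
a_0\,\omega_k\leq2a_k\ \ (k\leq q),\qquad
\sum_{k\leq q}a_k\leq3a_0\Omega .
\end{equation}
To see this, let $N_e$ be the number of $k$ with $a_k\geq a_02^{-e}$,
and round it down to a power of two $n_e$. The first claim is
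clear. If $e$ is least with $k<n_e$, then $\omega_k<2^{1-e}$ and
$a_k\geq a_02^{-e}$, which gives the second. For the third, note that
$a_k\leq a_0(2^{-\ell}+\sum_{e:\,k<N_e}2^{-e})$. Summing over $k$
gives $\sum_ka_k\leq a_0(1+2\Omega)$.

\emph{Typical processors.} Fix a profile and a nonempty set $X$, and
let $\Omega_X=\sum_{k\leq\log|X|}\omega_k$. For $y,z\in X$, let
$d(y,z)$ be the sum of $\omega_k$ over those $k\leq\log|X|$ for which
$\rho^X_k(z)\geq\rho^X_k(y)$. Then $d(y,z)+d(z,y)\geq\Omega_X$. Call
$y$ \emph{typical} in $X$ if the average of $d(y,z)$ over $z\in X$ is
at least $\Omega_X/4$. If the set $A$ of members that are not typical
is nonempty, then
\[
|A|^2\,\Omega_X/2\leq\sum_{y,z\in A}d(y,z)<|A|\,|X|\,\Omega_X/4 ,
\]
so $|A|<|X|/2$. Start with the set of all $P$ processors, and
repeatedly remove the members that are typical in the current
set. This gives at most $K$ nonempty sets, and every processor is
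typical in one of them. Doing so for every profile gives a list of
$F\leq4K^3$ sets.

\emph{The trees.} Let $\nu(y)$ be the sum of $1/|X|$ over the listed
sets that contain $y$. The total weight is $F$. As in Mehlhorn's
search trees~\cite{Mehlhorn75}, we split a segment at a \emph{pivot}
processor such that the parts to its left and right have at most half
of the weight each. After $\ceiling{\log F}$ levels of splitting,
every remaining part has weight at most $1$. These parts and the
pivots are the segments of the partition, and their number is less
than $4F\leq16K^3$. Within each part we continue until every processor
has become a pivot. Each of these further splits gives at most two
merges: the left part with the pivot, and the result with the right
part.

\emph{The load.} Fix $c$ and a processor $y$ in one of the parts
$I_0$. Let $I_0\supset\cdots\supset I_q$ be the successive parts
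containing $y$, where $y$ is the pivot of $I_q$. Put $a_k=c(m(I_k))$.
The path from $y$ has load at most $2\sum_ka_k$, and we may assume
$a_0>0$. For every listed set $X$ that contains $y$ we have
\[
1/|X|\leq|I_k\cap X|/|X|\leq\nu(I_k)\leq2^{-k}.
\]
Therefore $q\leq\log|X|<K$, and $\rho^X_k(y)\geq m(I_k)$ for
$k\leq q$.

Choose a profile that satisfies~(\ref{eq:profile}), and among its sets
the set $X$ in which $y$ is typical. Then $\Omega_X=\Omega$. If
$z\in X$ has $\rho^X_k(z)\geq\rho^X_k(y)$ for some $k\leq q$, then
$c(\rho^X_k(z))\geq a_k\geq a_0\omega_k/2$. Hence
$\sum_kc(\rho^X_k(z))\geq a_0\,d(y,z)/2$. Averaging over $z$ gives
\[
\Phi\geq a_0\Omega/8\geq\frac{1}{24}\sum_ka_k ,
\]
as required.

\emph{Operations.} For given $X$ and $k$, the values $\rho^X_k(y)$ are
sliding-window maxima of differences of prefix sums, and are found in
$O(|X|)$ operations. Sorting them for each $k$ identifies the typical
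members in $O(|X|\log^2P)$ operations. The sets of one profile have
total cardinality at most $2P$, and there are $O(\log^2P)$
profiles. The splitting takes $O(P\log P)$ operations.
\end{proof}

Repeated application of the lemma gives the second result.

\begin{theorem}
\label{thm:ordered}
For any block sizes and any root, one can construct in $O(p\log^4p)$
operations, without knowledge of the cost function, an ordered tree
whose time is both $O(\log^*p)\,\ORD$ and $O(\log\log p)\,\OPT$ for
every cost function. The hidden constants are absolute.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step}, coarsen by the resulting partition, and
repeat until the number of blocks is below a sufficiently large
constant. Merge the remaining blocks from left to right, with load
$O(c(M))$. One round reduces $P$ blocks to at most $16(\log P+1)^3$,
so for large $P$ two rounds leave at most $\log P$. There are thus
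$O(\log^*p)$ rounds, and the first dominates the number of operations.

The load of the whole merge tree is at most the sum of the loads of
the rounds and of the final merges. Since coarsening does not increase
$\Phi$, Lemma~\ref{lem:phiord} bounds each round by
$48\cdot11\,\ORD$. By Lemma~\ref{lem:phiopt}, the first round also has
load $O(\log\log p)\,\OPT$, and each later round has load
$O(\log\log\log p)\,\OPT$. Both bounds follow.
\end{proof}

In these trees every message is adjacent to the segment that its
receiver already holds. The trees competing in $\ORD$, and those in
the next section, are not required to have this property.

\section{Lower bounds for ordered trees}
\label{sec:lower}

We show that neither factor in Theorem~\ref{thm:ordered} can be
improved. Both proofs use instances in which large blocks separate
regions of much smaller blocks, recursively.

Let $t\geq32$, and let $D_1,D_2,\ldots$ be integers with $D_1\geq t$
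and $D_{a+1}\geq2D_a$. A \emph{hierarchy} is a rooted tree with all
leaves at depth $t$. Its inner nodes carry labels from
$\{1,\ldots,U\}$ that strictly increase downwards, and a node with
label $a$ has $2^{D_a}$ children. Put $\sigma_a=p^{2(U+1-a)}$. The
\emph{region} of a leaf is one processor with a block of size
$\sigma_{U+1}=1$. The region of a node with label $a$ consists of the
regions of its children side by side, with one \emph{separator}
between any two neighbors. A separator is a processor with a block of
size $\sigma_a$. The instance consists of the root $r=0$, followed by
the region of the top node, followed by processors with empty
blocks. It exists whenever $p$ is at least twice the number of leaves.

A path $v_1,\ldots,v_{t+1}$ from the top node to a leaf, with labels
$a_1<\cdots<a_t$, defines the concave cost function
\[
c=\sum_{s=1}^t c_{a_s},\qquad\mbox{where}\quad
c_a(x)=\frac{1}{D_a}\min(1,x/\sigma_a).
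\]
A message made of blocks of size at most $\sigma_a$ has size
$x\leq p\sigma_a$. The terms with $a_s<a$ then contribute at most
$1/p$ together, so
\begin{equation}
\label{eq:cost}
c(x)\leq2/D_{a'}+1/p ,
\end{equation}
where $a'$ is the least label on the path with $a'\geq a$. The first
term is absent if there is no such label.

\begin{lemma}
\label{lem:adversary}
For every ordered tree for this instance, there is a path in the
hierarchy under whose cost function the tree takes time at least
$t/4$.
\end{lemma}

\begin{proof}
We choose the path from the top. Suppose that $v_s$ has been chosen,
with label $a$, and write $D=D_a$. Let $T$ be the time of the tree
under $c_a$. If $T\geq t$, any continuation of the path will do, since
its cost function is at least $c_a$ everywhere.

Otherwise, apply Lemma~\ref{lem:pieces} to $c_a$ with
$\lambda=1/(2D)$. This is allowed because $T\geq c_a(M)=1/D$. A piece
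with more than one processor contains no separator of $v_s$, so every
piece meets the region of at most one child of $v_s$. Since
$D\geq t\geq32$, the number of pieces of level at most $D/2$ is at
most $10\,tD\,2^{D/2}<2^D$. Some child therefore has a region that
meets none of them, and we take it as $v_{s+1}$. Every processor $y$
in its region has $h_\lambda(y)>D/2$, so the chain of $y$ costs at
least $1/4$ under $c_a$.

If the second case occurs at all $t$ nodes, the processor of the leaf
$v_{t+1}$ lies in all chosen regions. Its chain, which does not depend
on the cost function, costs at least $t/4$ under $\sum_sc_{a_s}$.
\end{proof}

Two different labelings now give the third result.

\begin{theorem}
\label{thm:lower}
For all sufficiently large $p$ and root $0$, the following hold.
\begin{enumerate}
\item There are block sizes and a concave cost function for which
  $\ORD=\Omega(\log\log p)\,\OPT$.
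\item There are block sizes such that every ordered tree takes time
  $\Omega(\log^*p)\,\ORD$ for some concave cost function.
\end{enumerate}
In both cases the block sizes are at most $p^{O(\log\log p)}$.
\end{theorem}

\begin{proof}
For the first claim, let $D_a=t2^a$, and give the inner nodes at depth
$a-1$ the label $a$. There are at most $2^{2D_t}$ leaves, so we can
take $t=\Theta(\log\log p)$. All paths define the same cost function,
and $\ORD\geq t/4$ by Lemma~\ref{lem:adversary}.

Without the order constraint, gather the blocks of each size
$\sigma_a$ by a balanced merge tree of their own. For $a\leq t$ there
are at most $2^{D_1+\cdots+D_a}\leq2^{2D_a}$ such blocks. A path in a
merge tree has fewer than $p$ merges, so the terms $1/p$
in~(\ref{eq:cost}) add up to at most $1$. Each of these trees thus
takes time at most $2D_a\cdot2/D_a+1=5$, and the tree for the blocks
of size $1$ takes time at most $1$. The root then receives $t+1$
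messages, in time at most $\sum_a2/D_a+(t+1)/p\leq2$. Hence
$\OPT\leq7$.

For the second claim, let $D_a=t^a$, and label the inner nodes
$1,2,\ldots,U$ in breadth-first order. If $n_s$ is the number of nodes
at depth at most $s$, then $n_{s+1}\leq1+n_s2^{t^{n_s}}$. This is at
most $2^{2^{2^x}}$ for $x=\max(n_s,t)$. Hence $\log^*n_t=O(t)$, and we
can take $t=\Theta(\log^*p)$. By Lemma~\ref{lem:adversary}, it
suffices to show that $\ORD\leq10$ for the cost function of every path
$v_1,\ldots,v_{t+1}$.

The region of a node with label $a$ has fewer than $2^{D_a+1}$ parts,
namely its separators and the regions of its children. For a node not
on the path, we merge the parts in order by a balanced tree of height
at most $2D_a$. Labels are distinct, so $a'\geq a+1$
in~(\ref{eq:cost}). Apart from the terms $1/p$, passing through this
tree costs at most $2D_a\cdot2/D_{a+1}=4/t$.

For the node $v_s$, with label $a$, we use one balanced tree for the
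parts to the left of the region of $v_{s+1}$, and one for the parts to
its right. Again apart from the terms $1/p$, passing through either
costs at most $2D_a\cdot2/D_a=4$. At most two more merges, of cost at
most $2/D_a$ each, combine the results with the region of
$v_{s+1}$. Finally, the empty blocks join at no cost, and everything
is sent to the root at cost at most $2/t$.

A path in this merge tree passes through at most $t$ trees of nodes
not on $v_1,\ldots,v_{t+1}$. It passes through at most one of the left
and right trees. Its cost, with the terms $1/p$ included, is therefore
at most
\[
t\cdot\frac4t+4+\sum_a\frac{4}{D_a}+\frac2t+1\leq9+\frac{10}{t}
\leq10 .
\]

In both instances $p\geq2^{D_U}\geq2^{2^U}$, so the largest block has
size $p^{2U}\leq p^{2\log\log p}$.
\end{proof}

\section{Conclusion}

On a homogeneous, fully connected, one-ported network, a gather or
scatter tree chosen from the block sizes alone can be within a
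constant factor of optimal for all nondecreasing, subadditive message
costs. For ordered trees the corresponding worst-case factor is
$\Theta(\log^*p)$, and the order constraint itself costs a worst-case
factor of $\Theta(\log\log p)$.

Several questions remain. For concave costs, the best constant in
Theorem~\ref{thm:main} lies between $5/4$ and $6$. Our construction of
ordered trees is sequential, and we do not know whether $O(\log p)$
distributed rounds suffice. The $\Omega(\log^*p)$ bound uses that the
sequence of receive operations is fixed, and does not cover processors
that serve their children in order of arrival. We have not implemented
the algorithms, and their value on present MPI systems remains to be
measured.

\end{document}
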